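# Sharp Minimax Risk of Compressed Sensing with a Generalized Elastic Net Prior at the Encoder in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse signal in $\mathbb R^n$ is to be recovered from $m$ noisy linear measurements and a copy of the signal in white Gaussian noise of variance $\sigma_s^2$. Wang and Liang call this copy a generalized elastic net prior (GENP) and use it only for reconstruction. We determine how far the minimax squared error can be lowered if the GENP may also be used to choose the measurement matrix, at the same total sensing energy. We obtain the leading term, including its constant, for every $m$. We assume that $L=\log(n/k)\to\infty$, that $k\ge L$, that the parameters are known, and that the ratio of the GENP noise to the measurement noise is bounded above. For a fixed noise ratio, the risk is asymptotic to $2\sigma_s^2(k-m)L$ up to a phase transition at $m/k=e/(e+2)$. It is asymptotic to $\sigma_s^2k^2L/m$ when $k\ll m\ll kL/\log L$, and to $2\sigma_s^2k\log L$ when $m\ge 2kL/\log L$. Matrices chosen without the GENP cannot improve on the order $\sigma_s^2kL$. The lower bound covers all matrices and decoders. It is attained by a Gaussian matrix with randomized column gains and an exhaustive-search decoder.

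## 1. Introduction

Compressed sensing (CS) with side information seeks a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from two observations,

$$
y=Ax+\sigma w,\qquad \tilde x=x+\sigma_s z. \tag{1}
$$

Here $A\in\mathbb R^{m\times n}$, and $w$ and $z$ are independent standard Gaussian vectors. All logarithms are natural, and we write

$$
\delta=\frac mn,\qquad \varepsilon=\frac kn,\qquad \beta=\frac1\rho=\frac mk,\qquad \gamma_s=\frac{\sigma_s}{\sigma},\qquad L=\log\frac nk .
$$

Wang and Liang [1] call the initial estimate $\tilde x$ a generalized elastic net prior (GENP). They add it to the LASSO and to approximate message passing (AMP), and compute the resulting minimax mean squared error (MSE) for an i.i.d. Gaussian matrix. For sparse signals and fixed $\gamma_s$, their total error has order $\sigma_s^2kL$ at every sampling rate. Thresholding $\tilde x$ alone already gives this order.

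In several applications that motivate [1], the initial estimate can be formed before the measurements are taken, for example from a previous frame or a neighboring camera. It can then guide the sampling as well. This paper determines what that is worth. The matrix may be any function of $\tilde x$ with $\|A\|_F^2\le n$, the energy of a matrix with unit-norm columns.

Suppose that $L\to\infty$, $k\ge L$, and $\gamma_s$ is bounded above. Proposition 3.1 gives the minimax total squared error up to a factor $1+o(1)$, by one formula valid for all $m$. For fixed $\gamma_s$ it includes the following cases.

| Number of measurements | GENP at the decoder only | GENP also at the encoder |
|---|---|---|
| $m\le \frac{e}{e+2}k$ | $2\sigma_s^2kL$ | $2\sigma_s^2(k-m)L$ |
| $m=k$ | $2\sigma_s^2kL$ | $e^{-1/2}\sigma_s^2kL$ |
| $k\ll m\ll kL/\log L$ | $2\sigma_s^2kL$ | $\sigma_s^2k^2L/m$ |
| $m\ge 2kL/\log L$ | order $\sigma_s^2kL$ | $2\sigma_s^2k\log L$ |

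Thus a matrix that ignores $\tilde x$ can improve on [1] by at most a constant factor, whatever the decoder. A matrix that uses $\tilde x$ improves on it by an unbounded factor as soon as $m/k\to\infty$.

The lower bound rests on a non-asymptotic inequality for the information that an arbitrary matrix conveys about a sparse support. The upper bound comes from one randomized allocation of energy that handles every mixture of amplitudes.

### 1.1. Related work

The analysis in [1] extends the noise-sensitivity theory of Donoho, Maleki and Montanari [2]. Without side information, Candès and Davenport [3] showed that the factor $L$ is unavoidable for fixed matrices. Guo et al. [4] found the sharp constant for Gaussian matrices when $kL/m\to0$. Side information at the decoder has been studied further for AMP [5, 6] and for convex programs [7].

The closest works design the measurements from prior knowledge. Song et al. [8] use side information at the encoder to reduce the number of measurements needed by convex recovery. Zhao and Dai [9] optimize column powers for AMP when the sparsity is non-uniform. Wei and Hero [10] analyze two-stage sensing in which a first noisy copy of the signal determines the energy allocation. They measure entries individually, assume a Bernoulli–Gaussian signal, and count error on the support only. We know of no earlier sharp minimax risk over all matrices under both a row budget and an energy budget in this setting.

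It is known that adaptivity can reduce or remove logarithmic factors [11, 12], and that even fully adaptive sensing leaves an error of order $k\sigma^2$ [13]. In stable sparse recovery, partial knowledge of a location makes later measurements more informative [14]. Price and Woodruff [15] showed for $k=1$ that $b$ known bits allow $O(b+1)$ new bits per measurement. Kamath and Price [16] extended the resulting lower bounds to a range of $k$. The same mechanism operates here. Those results concern a different noise model and leave constants unspecified.

We borrow three further ideas. Subtracting the information spent on the nonzero values follows Reeves and Gastpar [17]. The search in our lower bound is a form of column pivoting [18]. Superposing components at different powers is standard in sparse superposition codes [19].

## 2. Background: Minimax MSE of GENP-LASSO

Let $M^\pm(\varepsilon)$ be the minimax MSE of scalar soft thresholding at unit noise and sparsity $\varepsilon$. It satisfies $M^\pm(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$ [20]. GENP-LASSO minimizes

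$$
\tfrac12\|y-Av\|^2+\lambda\|v\|_1+\tfrac{\tau_s}{2}\|\tilde x-v\|^2 .
$$

For i.i.d. $\mathcal N(0,1/m)$ matrix entries and $n\to\infty$, Proposition 5.1 of [1] gives its minimax MSE per entry as $\sigma^2M^*$, where $M^*$ is the positive solution of

$$
M^*=M^\pm(\varepsilon)\,\frac{\gamma_s^2(1+M^*/\delta)}{\gamma_s^2+1+M^*/\delta}.
$$

The fraction lies between $\gamma_s^2/(1+\gamma_s^2)$ and $\gamma_s^2$. To first order as $\varepsilon\to0$, the total error $n\sigma^2M^*$ therefore lies between $2\sigma_s^2kL/(1+\gamma_s^2)$ and $2\sigma_s^2kL$. These facts serve as a benchmark and are not used in our proofs.

## 3. GENP-aided Sampling

### 3.1. Formulation and Minimax Risk

A *scheme* consists of a matrix $A=A(\tilde x,\omega)\in\mathbb R^{m\times n}$ with $\|A\|_F^2\le n$ and a decoder $\hat x=\hat x(y,\tilde x,\omega)$. The shared random seed $\omega$ is independent of $(z,w)$. Both maps may depend on $n,m,k,\sigma,\sigma_s$. Define

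$$
R_{\rm enc}=\inf_{\text{schemes}}\ \sup_{\|x\|_0\le k}\mathbb E\|\hat x-x\|^2 .
$$

Let $R_{\rm dec}$ be the same infimum over schemes whose matrix depends on $\omega$ only.

We consider sequences of problems that satisfy

$$
L\to\infty,\qquad k\ge L,\qquad 0<\gamma_s=O(1), \tag{2}
$$

with $m\ge1$ arbitrary. This includes the large-system limit of [1] followed by $\varepsilon\to0$. Put $\ell=\log(L/\gamma_s^2)$, which tends to infinity, and define

$$
f(t)=\min\Big\{1,\ \beta\Big(1-\exp\Big(-\frac{(t-\ell)_+}{2(L-t)}\Big)\Big)\Big\}\quad(t<L),
\qquad
Q=\sup_{0\le t<L}t\,\big(1-f(t)\big). \tag{3}
$$

**Proposition 3.1.** *Under (2),*

$$
R_{\rm enc}=(2+o(1))\,\sigma_s^2\,k\,Q .
$$

*Proof.* The lower bound is proved in Sec. 4 and the upper bound in Sec. 5. ∎

The formula can be read as follows. Only about $ne^{-t}$ entries of $\tilde x$ are as large as $\sigma_s\sqrt{2t}$, so their columns can receive energy about $e^t$. Locating a nonzero entry among them takes about $L-t$ nats. The measurements can resolve a fraction $f(t)$ of the nonzero entries of this size, and each unresolved one costs $2t\sigma_s^2$. The least favorable signal selects $t$.

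The order of $Q$ is given by $U=\min\{L,\ \ell+4L/\beta\}$, which also tends to infinity:

$$
U/17\le Q\le U,\qquad f(t)=1\ \text{ for } U\le t<L. \tag{4}
$$

To see this, note that $U\le t<L$ forces $\beta>4$ and $(t-\ell)/(2(L-t))\ge2/\beta$. Since $\beta(1-e^{-2/\beta})\ge2/(1+2/\beta)>1$, we get $f(t)=1$, and hence $Q\le U$. Conversely, $f=0$ below $\ell$, so $Q\ge\min\{\ell,L\}$. At $t=\frac12\min\{L,L/\beta\}$ we have $f(t)\le\beta t/L\le\frac12$, so $Q\ge\frac14\min\{L,L/\beta\}$. These two bounds give $U\le17Q$.

### 3.2. Special Cases and Phase Transition

**Proposition 3.2.** *Assume (2) with $\gamma_s$ fixed.*

*(1) If $m/k\to\beta_0\in[0,\infty)$, then $R_{\rm enc}\sim2\sigma_s^2kL\,g(\beta_0)$, where*

$$
g(\beta)=\sup_{\alpha>0}\frac{\alpha}{1+\alpha}\big(1-\beta+\beta e^{-\alpha/2}\big).
$$

*We have $g(\beta)=1-\beta$ if and only if $\beta\le e/(e+2)$, and $g$ is not differentiable at $e/(e+2)$.*

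*(2) If $m/k\to\infty$ and $T=2kL/m$, then*

$$
R_{\rm enc}\sim2\sigma_s^2k\cdot
\begin{cases}(T+\ell)^2/(4T),&T\ge\ell,\\ \ell,&T\le\ell.\end{cases}
$$

*Proof.* (1) Since $\ell/L\to0$, replacing $\ell$ by $0$ changes $f$ by $o(1)$ uniformly on $[0,L)$. Substituting $\alpha=t/(L-t)$ gives $Q/L\to g(\beta_0)>0$.

Letting $\alpha\to\infty$ shows that $g(\beta)\ge1-\beta$. Equality holds exactly when $\beta\alpha e^{-\alpha/2}\le1-\beta$ for all $\alpha$. The left side is largest at $\alpha=2$, which gives the threshold. At the threshold $\alpha=2$ attains the supremum. The right derivative of the convex function $g$ is therefore at least $-\frac23(1-e^{-1})$, while its left derivative is $-1$.

(2) Here $U=o(L)$, and $f(t)=\min\{1,(t-\ell)_+/T\}+o(1)$ uniformly on $[0,U]$. The function $t(1-(t-\ell)_+/T)$ is maximized at $t=\max\{\ell,(T+\ell)/2\}$. The error $o(U)$ is negligible by (4). ∎

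For $\rho\ge1+2/e\approx1.736$, the first-order risk is what it would be if each measurement removed one nonzero entry from the problem. At this boundary the maximizing amplitude jumps from $\sigma_s\sqrt{2L}$ to $\sigma_s\sqrt{4L/3}$. The risk is finite on both sides, so this transition differs from the divergence that [1] rules out. At $\beta=1$ the maximizer is $\alpha=1$, and $g(1)=1/(2\sqrt e)$.

Since $\ell\sim\log L$ for fixed $\gamma_s$, part (2) gives the last two rows of the table in Sec. 1. In particular, measurements beyond $2kL/\log L$ do not change the leading term.

The next result shows that the gain requires the GENP at the encoder. It is proved by the usual capacity argument, in the spirit of [3].

**Proposition 3.3.** *Under (2),*

$$
\frac{1-o(1)}{2(1+\gamma_s^2)}\,\sigma_s^2kL\le R_{\rm dec}\le(2+o(1))\,\sigma_s^2kL .
$$

*If $m=o(kL)$, then $R_{\rm dec}\sim2\sigma_s^2kL$.*

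*Proof.* See Sec. 4.3. ∎

In the remaining proofs we scale so that $\sigma_s=1$ and $\sigma=1/\gamma_s$. We fix $\eta\in(0,1/100)$ and put

$$
\Delta=\eta U .
$$

Constants $C$ and the symbols $O$ and $o$ may depend on $\eta$ and on the bound for $\gamma_s$, but not on the signal or the scheme. Inequalities are asserted for all sufficiently large problems in the sequence. We let $\eta\to0$ last.

## 4. Lower Bound for Arbitrary Matrices

### 4.1. Information about the Support

A strong column makes its entry easy to locate. However, the unknown value of that entry then masks one dimension of the observation. The following inequality quantifies this tradeoff for every matrix.

**Proposition 4.1.** *Let $X_i=b_i(\mu_i+\xi_i)$ for $i$ in a finite set, where the $\mu_i$ are constants, $b_i\sim\mathrm{Bernoulli}(p_i)$ and $\xi_i\sim\mathcal N(0,1)$. Let $Y=\sum_iX_ia_i+w$ with fixed $a_i\in\mathbb R^m$ and $w\sim\mathcal N(0,I)$. Assume that all $b_i$, $\xi_i$ and $w$ are independent, and that*

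$$
1+\log(1/p_i)\le c,\qquad \sum_i\operatorname{Var}X_i\le V,\qquad \sum_i\|a_i\|^2\operatorname{Var}X_i\le P .
$$

*Then, with $H=\log(1+P/m)$,*

$$
I(b;Y)\le cm\big(1-e^{-H/(2c)}\big)+r,\qquad
r=\frac m2\log\Big(1+\frac{2V}{m}\log\Big(1+\frac PV\Big)\Big). \tag{5}
$$

*Proof.* See Appendix A. ∎

We take $r=0$ when $V=0$. The function $r(V,P)$ is jointly concave, nondecreasing in each argument, and at most $P$.

### 4.2. A Nearly Least Favorable Signal

Let $t\to\infty$ with $t\le(1-\eta)L$, and put $\mu=\sqrt{2t}$. Draw $x_i=b_i(\mu+\xi_i)$ independently, with $\mathbb P(b_i=1)=(1-\eta)k/n$ and standard Gaussian $\xi_i$. Define

$$
W=\{i:|\tilde x_i-\mu|\le\sqrt{2/\eta}\},\qquad
\mathcal D=\big(\tilde x,\omega,(x_i)_{i\notin W}\big),\qquad
J=I(b_W;y\mid\mathcal D).
$$

Given $\mathcal D$, the matrix is fixed and the pairs $(b_i,x_i)$, $i\in W$, are independent. Given also $b_i=1$, the entry $x_i$ has law $\mathcal N((\mu+\tilde x_i)/2,\,1/2)$. The likelihood ratio for $b_i=1$ is $2^{-1/2}\exp(\tilde x_i^2/2-(\tilde x_i-\mu)^2/4)$. Hence $p_i=\mathbb P(b_i=1\mid\mathcal D)$ satisfies

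$$
\log(1/p_i)=L-t+O(\sqrt t)\quad(i\in W),\qquad
(1-\eta)^2k\le\mathbb E\sum_{i\in W}p_i\le k. \tag{6}
$$

The second statement uses $\mathbb P(i\in W\mid b_i=1)\ge1-\eta$, which follows from Chebyshev's inequality.

**Proposition 4.2.** *For this prior, the worst-case risk $R$ of any scheme satisfies*

$$
R\ge2kt\Big(1-2\eta-\frac{J}{k(L-t)}-o(1)\Big).
$$

*Proof.* See Appendix B. ∎

### 4.3. Proofs of the Lower Bounds

*Lower bound in Proposition 3.1.* Choose $t_*$ with $t_*(1-f(t_*))\ge Q-1$. Then $f(t_*)<1$, and $U/18\le t_*\le U$ by (4). Take $t=t_*-\Delta$. This tends to infinity, and $L-t\ge L-U+\eta U\ge\eta L$.

Condition on $\mathcal D$ and subtract the known entries from $y$. Apply Proposition 4.1 with $X_i=\sqrt2x_i$ and $a_i=\gamma_sA_i/\sqrt2$ for $i\in W$, where $A_i$ is the $i$th column of $A$. Since $\operatorname{Var}X_i\le Ctp_i$, we may take

$$
c=L-t+C\sqrt t,\qquad V=Ct\sum_{i\in W}p_i,\qquad P=kL\,e^{t_*-\ell-\Delta/2}.
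$$

The value of $P$ is valid because (6) and $\|A\|_F^2\le n$ bound the received power by

$$
Ct\,\gamma_s^2\,n\,e^{t-L+C\sqrt t}=kL\,e^{t-\ell+O(\sqrt t)},
$$

and $\sqrt t=o(\Delta)$.

Now $H\le(t_*-\ell)_++(L/\beta)e^{-\Delta/2}$ and $c\ge\max\{L-t_*,\eta L\}$. Since $f(t_*)<1$,

$$
\beta\big(1-e^{-H/(2c)}\big)\le f(t_*)+\frac{e^{-\Delta/2}}{2\eta}.
$$

We next check that $\mathbb Er=o(kL)$. If $\beta\ge16L/\Delta$, then $t_*-\ell\le4L/\beta\le\Delta/4$, so $r\le P\le kLe^{-\Delta/4}$. Otherwise $m<16kL/\Delta$. Using $\mathbb EV\le CkU$, $P\le ke^U$, Jensen's inequality and monotonicity in $m$, we get

$$
\mathbb Er\le\frac m2\log\Big(1+\frac{CkU^2}m\Big)\le\frac{8kL}{\Delta}\log(1+CU^2)=o(kL).
$$

Averaging (5) over $\mathcal D$ gives $J\le k(L-t)(f(t_*)+o(1))$. Proposition 4.2 then yields $R\ge2k(Q-3\eta U-o(U))$. Since $U\le17Q$, letting $\eta\to0$ proves the lower bound. ∎

*Proof of Proposition 3.3.* If $A$ depends only on $\omega$, then given $\omega$ the entries of $x$ are independent with variance at most $(2t+1)k/n$. Writing $\mathsf h$ for differential entropy,

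$$
J\le\mathsf h(y\mid\omega)-\mathsf h(\sigma w)\le\frac m2\log\Big(1+\frac{\gamma_s^2k(2t+1)}m\Big).
$$

For $t=L/(2(1+\gamma_s^2))$, this is at most $\gamma_s^2k(t+\frac12)\le(\frac12+o(1))k(L-t)$. If $m=o(kL)$ and $t=(1-\eta)L$, it is $o(kL)$. Proposition 4.2 gives both lower bounds. The upper bound is the classical risk of hard thresholding, rederived in (13) below. ∎

## 5. A Minimax Sampling Scheme

We may assume that $\eta\le\beta\le L$. If $\beta<\eta$, then $Q\ge(1-\eta)L$ and the thresholding bound (13) suffices. If $\beta>L$, we use only $\lfloor kL\rfloor$ rows. This increases $Q$ by at most $5$, by (4) and $Q\ge\min\{\ell,L\}$. In the remaining range $\beta U\ge\eta L$, so

$$
m\Delta\ge\eta^2kL,\qquad \eta k\le m\le kL. \tag{7}
$$

### 5.1. The Measurement Matrix

Put $\lambda=\sqrt{2(L+\log L)}$ and $U'=\min\{L,U+2\Delta\}$. For each coordinate define

$$
t_i=\tilde x_i^2/2,\qquad \tau_i=\min\{t_i,U'\}-2\Delta,\qquad c_i=L-\tau_i,\qquad f_i=f(\tau_i)\,\mathbf 1\{|\tilde x_i|\le\lambda\}.
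$$

Then $\tau_i\le U$ and $2\Delta\le c_i\le2L$. With the constant $\zeta=\frac14e^{-1/(4\eta)}$, definition (3) gives

$$
\beta-f_i\ge\beta e^{-(\tau_i-\ell)_+/(2c_i)}\ge4\zeta\beta. \tag{8}
$$

Independently for each $i$, declare the coordinate *active* with probability $f_i$. An active coordinate receives a random level $h_i\ge0$, with

$$
\mathbb P(i\text{ active},\ h_i\le s\mid\tilde x)=F_i(s):=\min\big\{f_i,\ (\beta-f_i)(e^{s/(2c_i)}-1)\big\},\qquad s\ge0.
$$

By (3) and (8), $F_i((\tau_i-\ell)_+)=f_i$. Thus an active coordinate has $h_i\le\tau_i-\ell\le U$. Set $d_i=\sqrt{Le^{h_i+\Delta}}$ for active $i$, and $d_i=0$ otherwise. Then

$$
\sigma^2d_i^2\le e^{\tau_i+\Delta}\le e^{L-\Delta}. \tag{9}
$$

Let $\Gamma$ be an independent $m\times n$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries, and take

$$
A=\sigma\,\Gamma\operatorname{diag}(d_1,\dots,d_n).
$$

If this matrix violates the energy constraint, replace it by zero.

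### 5.2. The Decoder

For $s\ge0$, define the *load* of an active coordinate by

$$
\Lambda_i(s)=2c_i\mathbf 1\{h_i\le s\}+\min\{h_i,s\}+\Delta,
$$

and let $\Lambda_i(s)=0$ for inactive $i$. The first term pays for the location of an entry that is hidden by errors at scale $s$. The other terms pay for its value.

The law of the levels was chosen so that

$$
\mathbb E[\Lambda_i(s)\mid\tilde x]=2c_iF_i(s)+\int_0^s(f_i-F_i(s'))\,ds'+f_i\Delta\le\beta\,(s+\Delta-4\zeta\Delta). \tag{10}
$$

Indeed, the first two terms together have derivative $\beta$ until $F_i$ reaches $f_i$, and derivative zero afterwards. The last term is bounded by (8). The right side of (10) does not depend on $\tilde x_i$, which is why one scheme handles all mixtures of amplitudes.

Let $\mathcal C$ be the set of $v\in\mathbb Z^n$ with at most $k$ nonzero entries, all active and satisfying $d_i\le|v_i|\le4\lambda d_i$, such that

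$$
\sum_{i:v_i\ne0}\Lambda_i(s)\le m\,(s+\Delta-2\zeta\Delta)\qquad\text{for all }s\ge0. \tag{11}
$$

This set is finite, contains $0$, and does not depend on $\Gamma$. Let $\hat u$ minimize $\|y/\sigma-\Gamma v\|$ over $v\in\mathcal C$. The estimate is

$$
\hat x_i=\begin{cases}\hat u_i/d_i,&i\text{ active},\\ \tilde x_i\mathbf 1\{|\tilde x_i|>\lambda\},&i\text{ inactive}.\end{cases}
$$

### 5.3. MSE Analysis

**Proposition 5.1.** *Under (2) and (7), uniformly over $\|x\|_0\le k$,*

$$
\mathbb E\sum_{i\text{ active}}(\hat x_i-x_i)^2=O(k).
$$

*Proof.* See Appendix C. ∎

*Upper bound in Proposition 3.1.* Coordinates with $|\tilde x_i|>\lambda$ contribute at most

$$
k+n\,\mathbb E[z_1^2;|z_1|>\lambda]\le k+Cn\lambda e^{-\lambda^2/2}=O(k).
$$

Every other inactive coordinate has error $x_i^2$. This vanishes off the support and is at most $2(1+\eta)t_i+(1+1/\eta)z_i^2$ on it. Together with Proposition 5.1, we obtain

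$$
\mathbb E\|\hat x-x\|^2\le2(1+\eta)\sum_{i:x_i\ne0}\mathbb E\big[t_i(1-f_i);\ |\tilde x_i|\le\lambda\big]+O(k). \tag{12}
$$

The same calculation with no active coordinates shows that hard thresholding, which uses no measurements, has risk at most

$$
2(1+\eta)k(L+\log L)+O(k). \tag{13}
$$

We claim that $t_i(1-f_i)\le Q+3\Delta$ whenever $|\tilde x_i|\le\lambda$. There are three cases.

- If $t_i\le U'$, then $t_i=\tau_i+2\Delta$, and $\tau_i(1-f(\tau_i))\le Q$.
- If $t_i>U'$ and $U'<L$, then $\tau_i=U$, so $f_i=1$ by (4).
- If $t_i>U'=L$, then $t_i\le\tau_i+2\Delta+\log L$. In this case $L\le2U$, so $\log L\le\Delta$.

Hence (12) is at most $2k(1+\eta)(Q+3\eta U)+O(k)$. Since $U\le17Q$ and $Q\to\infty$, letting $\eta\to0$ completes the proof. ∎

## 6. Conclusions and Future Work

Under (2) and a total energy constraint, we have found the leading term of the minimax risk when the GENP is available at both the encoder and the decoder. For a fixed noise ratio and enough measurements, the factor $\log(n/k)$ in the risk of GENP-LASSO can be lowered to $\log\log(n/k)$ and no further. Formula (3) gives the optimum for every smaller number of measurements.

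The result is a first-order asymptotic statement, and we make no claim about the gain at practical image sizes. The decoder is exhaustive, and it is open whether an AMP algorithm attains the same constant. The construction also uses very unequal column norms. It would be useful to determine the risk under an additional peak constraint, and when $\gamma_s\to\infty$.

## Appendix A. Proof of Proposition 4.1

**A pivoted search.** Examine the bits $b_i$ one at a time. At each step choose the unexamined index whose column is farthest from the span of the columns *found* so far, breaking ties by index. The column is found if its bit is $1$. Continue until all bits have been examined.

Let $\pi_j$ be the squared distance of the $j$th found column from the span of its predecessors, with $\pi_j=0$ if there is no such column. The sequence $\pi_j$ is nonincreasing and vanishes for $j>m$. For $1\le j\le m$ and $s\ge0$ put

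$$
\theta_j=\log\max\{1,\pi_j\},\qquad N(s)=\#\{j:\theta_j>s\},\qquad \psi(s)=\tfrac12\mathbb E\sum_{j=1}^m(s-\theta_j)_+ .
$$

The function $\psi$ is Lipschitz, $\psi(0)=0$, and $2\psi'(s)=m-\mathbb EN(s)$ almost everywhere.

Given $b$, the vector $Y$ is Gaussian with covariance $I+\sum_ib_ia_ia_i^T$. The determinant of this matrix is the sum of the Gram determinants of all subsets of the found columns. Keeping only the subset formed by the first $N(0)$ of them gives

$$
\mathsf h(Y\mid b)-\mathsf h(w)\ge\tfrac12\mathbb E\sum_j\theta_j. \tag{A.1}
$$

The Gaussian entropy bound gives $\mathsf h(Y)-\mathsf h(w)\le mH/2$. Therefore

$$
I(b;Y)\le\psi(H). \tag{A.2}
$$

**Stopping at scale $s$.** Stop the search as soon as every unexamined column has squared distance at most $e^s$ from the current span. Let $\mathcal T$ be the record of the stopped search. Exactly $N(s)$ columns have been found.

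Each index is chosen before its bit is seen, and $b_i$ has entropy at most $p_i(1+\log(1/p_i))\le cp_i$. By the chain rule, the entropy of $\mathcal T$ is at most

$$
c\sum_ip_i\,\mathbb P(i\text{ is examined})=c\,\mathbb EN(s). \tag{A.3}
$$

Given $\mathcal T$, the $X_i$ remain independent. Let $v_i$ be their conditional variances, and put $V'=\sum_iv_i$ and $P'=\sum_iv_i\|a_i\|^2$. By the law of total variance, $\mathbb EV'\le V$ and $\mathbb EP'\le P$.

Apply Gram–Schmidt to the found columns in order, and extend the result to an orthonormal basis $\varphi_1,\dots,\varphi_m$ that depends only on $\mathcal T$. Define

$$
\kappa_j=\sum_iv_i\langle a_i,\varphi_j\rangle^2,\qquad K_j=\sum_{l\ge j}\kappa_l,\qquad \vartheta_j=\max\{\theta_j,s\}.
$$

We claim that $K_j\le V'e^{\vartheta_j}$. The quantity $K_j$ is the $v_i$-weighted sum of the squared distances of the columns from $\operatorname{span}(\varphi_1,\dots,\varphi_{j-1})$. An index examined and seen to be zero has $v_i=0$. For $j\le N(s)$, every other column either is among the first $j-1$ found or was unexamined when the $j$th was selected. Its squared distance is thus at most $\pi_j$. For $j>N(s)$, the stopping rule bounds the squared distance by $e^s$. This proves the claim.

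If $V'>0$, then $K_j+V'\le2V'e^{\vartheta_j}$, and so

$$
1+\kappa_j\le e^{\vartheta_j}\Big(1+\frac{2V'\kappa_j}{K_j+V'}\Big).
$$

With $K_{m+1}=0$, we also have

$$
\sum_j\frac{\kappa_j}{K_j+V'}\le\sum_j\log\frac{K_j+V'}{K_{j+1}+V'}=\log\Big(1+\frac{P'}{V'}\Big).
$$

Concavity of the logarithm now gives

$$
\tfrac12\sum_j\log(1+\kappa_j)\le\tfrac12\sum_j\vartheta_j+r(V',P'),
$$

which holds trivially when $V'=0$.

Given $\mathcal T$, the coordinate $\langle Y,\varphi_j\rangle$ has variance $1+\kappa_j$. Subadditivity of entropy, the Gaussian entropy bound and Jensen's inequality yield

$$
\mathsf h(Y\mid\mathcal T)-\mathsf h(w)\le\tfrac12\mathbb E\sum_j\vartheta_j+r.
$$

Since $\mathcal T$ is a function of $b$, subtracting (A.1) gives $I(b;Y\mid\mathcal T)\le\psi(s)+r$. Adding (A.3), we obtain for almost every $s\ge0$

$$
I(b;Y)\le c\,(m-2\psi'(s))+\psi(s)+r. \tag{A.4}
$$

**Combining the scales.** Put $B=cm+r-I(b;Y)$. Inequality (A.4) says that $(\psi(s)+B)e^{-s/(2c)}$ is nonincreasing. Using (A.2),

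$$
B\ge(\psi(H)+B)\,e^{-H/(2c)}\ge(cm+r)\,e^{-H/(2c)}\ge cm\,e^{-H/(2c)}.
$$

This is (5). ∎

## Appendix B. Proof of Proposition 4.2

We may assume that $J\le k(L-t)$ and $R\le2kt$, since otherwise the claim is trivial. For $i\in W$ let $q_i=\mathbb P(b_i=1\mid\mathcal D,y)$.

The binary relative entropy satisfies $\mathrm{KL}(q\|p)\ge q\log(q/p)-q+p$. Moreover,

$$
q\log\frac qp=q^2\log\frac1p+q^2\log q+(1-q)\,q\log\frac qp\ge q^2\log\frac1p-\frac{q+p}{e}.
$$

The bits in $W$ are independent given $\mathcal D$, and $\mathbb E[q_i\mid\mathcal D]=p_i$. With (6), this gives

$$
J\ge\mathbb E\sum_{i\in W}\mathrm{KL}(q_i\|p_i)\ge(1-o(1))(L-t)\,\mathbb E\sum_{i\in W}q_i^2-k .
$$

Consequently, every estimate $\hat b$ based on $(\mathcal D,y)$ satisfies

$$
\mathbb E\|\hat b-b\|^2\ge\mathbb E\sum_{i\in W}q_i(1-q_i)\ge(1-2\eta)k-\frac J{L-t}-o(k). \tag{B.1}
$$

Take $\hat b$ to be the Euclidean projection of $\hat x/\mu$ onto the convex set $\{v\in[0,1]^n:\sum_iv_i\le k\}$. Let $S$ be the support of $b$. If $|S|\le k$, then $b$ belongs to this set, and

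$$
\mu\|\hat b-b\|\le\|\hat x-x\|+\|\xi_S\|.
$$

If $|S|>k$, then $\|\hat b-b\|^2\le k+|S|\le2|S|$. Chebyshev's inequality gives $\mathbb P(|S|>k)=O(1/k)$, so this event contributes $o(k)$ by Cauchy–Schwarz. Minkowski's inequality therefore yields

$$
\mathbb E\|\hat b-b\|^2\le\frac{(\sqrt R+\sqrt k)^2}{2t}+o(k)=\frac R{2t}+o(k).
$$

Comparison with (B.1) proves the claim. ∎

## Appendix C. Proof of Proposition 5.1

Fix $x$ and put $u_i=d_ix_i$. If $i$ is active and $1\le|x_i|\le3\lambda$, let $u_i^0$ be $u_i$ rounded away from zero to an integer. Otherwise let $u_i^0=0$.

**Step 1: three likely events.** We show that, with probability $1-O(1/L)$,

$$
\sum_ie^{\tau_i+\Delta}\le n/2,\qquad u^0\in\mathcal C,\qquad \|u-u^0\|^2\le k+m. \tag{C.1}
$$

These events do not involve $\Gamma$ or $w$.

If $|x_i|\le1$, the density of $\tilde x_i$ at $\xi$ is at most $e^{|\xi|}$ times the standard normal density. Splitting at $|\xi|=a:=\sqrt{2U'}$ gives $\mathbb Ee^{\min\{t_i,U'\}}\le(a+1)e^a\le e^{\Delta/2}$. Hence

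$$
\mathbb Ee^{\tau_i+\Delta}\le e^{-\Delta/2}\qquad\text{when }|x_i|\le1. \tag{C.2}
$$

By (9) and (C.2), the first sum in (C.1) has mean at most $ne^{-\Delta/2}+ke^{L-\Delta}=o(n)$. Its terms are independent and at most $n/k$, so its variance is $o(n^2/k)$. The first event thus fails with probability $o(1/k)$.

For the second event, the sparsity and magnitude conditions hold by construction. To check (11), consider $\Lambda(s)=\sum_{i:x_i\ne0}\Lambda_i(s)$. This is a sum of at most $k$ independent terms in $[0,6L]$. By (10), (7) and Chebyshev's inequality,

$$
\mathbb P\big(\Lambda(s)>m(s+\Delta-3\zeta\Delta)\big)\le\frac{36kL^2}{(\zeta m\Delta)^2}=O(1/k).
$$

Apply this at the $O(1)$ multiples of $\zeta\Delta$ in $[0,U+\zeta\Delta]$. The function $\Lambda$ is nondecreasing and is constant on $[U,\infty)$, so (11) follows for all $s$.

For the third event, rounding contributes at most $k$. A nonzero entry with $|x_i|<1$ has $\mathbb Eu_i^2\le\gamma_s^2e^{-\Delta/2}$ by (9) and (C.2). An entry with $|x_i|>3\lambda$ can be active only if $|z_i|\ge\frac23|x_i|\ge2\lambda$. For such an entry,

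$$
\mathbb Eu_i^2\le\tfrac94\gamma_s^2e^{L-\Delta}\,\mathbb E[z_i^2;|z_i|\ge2\lambda]\le Ce^{-\Delta}.
$$

By Markov's inequality and (7), these two kinds of entries contribute more than $m$ with probability at most $Cke^{-\Delta/2}/m\le C\Delta e^{-\Delta/2}/L$. Since $k\ge L$, (C.1) holds with the stated probability.

In Steps 2 and 3 we condition on values of $\tilde x$, the active set and the levels for which (C.1) holds.

**Step 2: counting nearby candidates.** We claim that, uniformly in $s\ge0$,

$$
\#\{v\in\mathcal C:\|v-u^0\|^2\le me^{s+\Delta}\}\le\exp\Big(\frac m2(s+\Delta)-\zeta m\Delta+o(m\Delta)\Big). \tag{C.3}
$$

Put $\nu=e^{(s+\Delta)/2}\ge1$. By (11), each vector being counted satisfies

$$
1\le e^{\,m+\frac m2(s+\Delta)-\zeta m\Delta}\prod_{i:v_i\ne0}\exp\Big(-\frac{\Lambda_i(s)}2-\frac{(v_i-u_i^0)^2}{\nu^2}\Big).
$$

The sum of these products over $v$ is at most $\prod_{i\text{ active}}(1+Z_i)\le\exp\sum_iZ_i$, where

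$$
Z_i=e^{-\Lambda_i(s)/2}\sum_{j\in\mathbb Z,\ d_i\le|j|\le4\lambda d_i}e^{-(j-u_i^0)^2/\nu^2}.
$$

There are three kinds of active coordinates.

- If $h_i\le s$, then $e^{-\Lambda_i(s)/2}=e^{-c_i}\sqrt L/d_i$ and the sum has at most $8\lambda d_i$ terms. Thus $Z_i\le CLe^{-c_i}$. The first event in (C.1) gives $\sum_ie^{-c_i}\le ke^{-\Delta}$.
- If $h_i>s$ and $u_i^0\ne0$, then $Z_i\le(1+\sqrt\pi\,\nu)/\nu\le3$. There are at most $k$ such coordinates.
- If $h_i>s$ and $u_i^0=0$, then $d_i^2\ge L\nu^2$. Using $j^2\ge d_i^2+(|j|-\lceil d_i\rceil)^2$, we get $Z_i\le e^{-L}(2+\sqrt\pi\,\nu)/\nu\le4k/n$.

Therefore $\sum_iZ_i\le CkLe^{-\Delta}+7k$, which is $o(m\Delta)$ by (7). Since also $m=o(m\Delta)$, this proves (C.3).

**Step 3: excluding distant candidates.** By Chebyshev's inequality, each of

$$
\|\sigma\Gamma\operatorname{diag}(d)\|_F^2,\qquad\|w\|^2,\qquad\|\Gamma(u-u^0)\|^2
$$

exceeds twice its mean with probability at most $2/m=O(1/L)$. Suppose that none does. Then (9) and (C.1) show that the energy constraint holds, so $y/\sigma=\Gamma u+w$. Because $u^0\in\mathcal C$ and $\hat u$ minimizes the residual,

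$$
\|\Gamma(\hat u-u^0)\|^2\le4\|\Gamma(u-u^0)+w\|^2\le C_0m
$$

for a constant $C_0=C_0(\eta)$.

For each integer $j\ge1$, consider the shell of candidates $v\in\mathcal C$ with

$$
me^{j-1+\Delta}<\|v-u^0\|^2\le me^{j+\Delta}.
$$

The standard bound $\mathbb P(\chi_m^2\le\alpha m)\le(e\alpha)^{m/2}$ shows that each of them satisfies $\|\Gamma(v-u^0)\|^2\le C_0m$ with probability at most $(e^2C_0)^{m/2}e^{-m(j+\Delta)/2}$. By (C.3), the union bound over the shell is $\exp(-\zeta m\Delta+o(m\Delta))$.

Only $O(L)$ shells are nonempty, because $\|v-u^0\|^2\le64k\lambda^2Le^{2L}$ and $k\le m/\eta$. By (7), the sum over all shells is at most $CL\exp(-\zeta\eta^2kL/2)=o(1/L)$.

**Step 4: the expected error.** We have shown that, outside an event of probability $O(1/L)$, both (C.1) and $\|\hat u-u^0\|^2\le me^\Delta$ hold. Active coordinates have $d_i^2\ge Le^\Delta$, so in that case

$$
\sum_{i\text{ active}}(\hat x_i-x_i)^2\le\frac{2me^\Delta+2(k+m)}{Le^\Delta}=O(k),
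$$

where we used $m\le kL$.

On the exceptional event, $\hat x$ still has at most $k$ nonzero active entries, each of magnitude at most $4\lambda$. Also $|x_i|\le\lambda+|z_i|$ for every active $i$. The error on the active set is therefore at most $36k\lambda^2+4\sum_{i:x_i\ne0}z_i^2$. Its contribution to the expectation is at most $36k\lambda^2\cdot O(1/L)+4k=O(k)$. ∎
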